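# Robust $Q$-learning under Wasserstein Uncertainty with Data from the True Kernel: A Sharp Stability Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wasserstein robust $Q$-learning algorithm of Neufeld and Sester uses its reference kernel twice: to compute a dual multiplier and to generate the observed transitions. We determine what happens when the transitions come instead from the true kernel, which is only known to lie in the ambiguity set. The iterates stay bounded if the discount factor $\alpha$ is below $1/2$. For every $\alpha>1/2$ they diverge almost surely in an example with four states. More generally, if the true kernel lies within a fraction $\kappa$ of the radius of the $q$-Wasserstein ball, the threshold is $1/(2-(1-\kappa)^q)$, and below it we compute the worst-case asymptotic error exactly. No other one-sample update does better, as long as it is unbiased under the reference kernel and never optimistic under the true one. For such updates that use a batch of transitions and do not depend on the units of the reward, a batch size of order $1/(1-\alpha)$ is necessary and sufficient for stability.

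## 1 Introduction

Tabular $Q$-learning [20] can be run directly on the system one wants to control. It converges for every discount factor and every transition kernel [9, 19], and the familiar examples of divergence involve function approximation [1].

Robust Markov decision problems [8, 17] protect against a misspecified kernel by optimizing the worst case over an ambiguity set. There are $Q$-learning algorithms for Kullback–Leibler balls [13], Cressie–Read balls [12] and total variation balls [10]. For Wasserstein balls, Neufeld and Sester [15] proposed an algorithm which first maximizes a dual objective under a reference kernel $\widehat{\mathbb P}$, and then evaluates the resulting dual function at the observed next state. They proved almost sure convergence. Laurière, Neufeld and Park [11] extended the method to mean-field control and obtained finite-time bounds.

Both convergence results assume that the observations are drawn from the reference kernel. Yet the reason for introducing the ambiguity set is that the system follows some other kernel $\mathbb P^{\rm true}$ inside it. The effect of this difference on the *value* of the problem is bounded in [15, 16]. To our knowledge, its effect on the *algorithm* has not been studied. We therefore ask what the algorithm does when it is run on the system it is meant to be robust for.

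The answer is a phase transition in the discount factor $\alpha$. Suppose that the two kernels differ by at most $\kappa\varepsilon$ in $q$-Wasserstein distance, where $\varepsilon$ is the radius of the ball, and put $\theta=1-(1-\kappa)^q$. If $\alpha(1+\theta)<1$, the worst-case asymptotic error per unit of reward is exactly
$$\frac{\theta}{(1-\alpha)(1-\alpha(1+\theta))}.$$
If $\alpha(1+\theta)>1$, the iterates can tend to $-\infty$ from every initial value and for all admissible learning rates. We show that this threshold cannot be improved within a large class of one-sample updates, and we determine, up to constants, how many samples per update are needed to pass it.

The closest earlier result we know is that of Roy, Xu and Pokutta [18, Theorem 3.3]. They run $Q$-learning with a proxy ambiguity set that may leave the probability simplex, and obtain a contraction under a sufficient condition of the form $\alpha(1+\beta)<1$. Our condition has the same form, but it is sharp, and it does not come from a contraction: the iterates can oscillate forever for every $\alpha>0$. That a misspecified dual variable still gives a one-sided bound is known from sensitivity analysis [7] and robust policy evaluation [3, Appendix J]. We show that insisting on this property forces instability. In the proofs we adapt the rescaling of noise from [19], sign counting in cyclic feedback systems [14], and unbiased estimation of polynomial approximants as in [5].

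Section 2 introduces the setting and Section 3 states the results. Section 4 describes the examples behind the negative statements. Auxiliary results and all proofs are in Appendices A.1 and A.2.

## 2 Setting and Preliminaries

### 2.1 Setting

We fix $\alpha\in(0,1)$, $\varepsilon>0$, $q\in\mathbb N$ and $\kappa\in(0,1]$, and set
$$\theta:=1-(1-\kappa)^q\in(0,1].$$
Let $\mathcal Y$ be a finite subset of a Euclidean space, let $h\in\mathbb N$, and let $\mathcal X:=\mathcal Y^h$ be the state space. When the value $y\in\mathcal Y$ is observed in state $x$, the next state is
$$xy:=(x_2,\dots,x_h,y).$$
The case $h=1$, in which $xy=y$, is Setting 1 of [15]. The case $h\ge2$ is their Setting 2 for time series, in which only the newest value is uncertain.

Let $A$ be a finite set of actions and let $r:\mathcal X\times A\times\mathcal X\to\mathbb R$ be a reward function. We write $i=(x,a)$ for state-action pairs and omit the action when there is only one. We put $s^+:=\max\{s,0\}$ and $\operatorname{osc}f:=\max f-\min f$.

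### 2.2 Specification of the Kernels

Let $W_q$ be the $q$-Wasserstein distance on the set $\mathcal M_1(\mathcal Y)$ of probability measures on $\mathcal Y$. The agent knows a reference kernel $\widehat{\mathbb P}:\mathcal X\times A\to\mathcal M_1(\mathcal Y)$. Her observations follow a kernel $\mathbb P^{\rm true}$ with
$$W_q\big(\mathbb P^{\rm true}(i),\widehat{\mathbb P}(i)\big)\le\kappa\varepsilon\qquad\text{for all } i.\tag{1}$$
For $\kappa=1$ this says that the true kernel belongs to the ambiguity set. A *model* is a tuple $(\mathcal Y,h,A,r,\widehat{\mathbb P},\mathbb P^{\rm true})$ satisfying (1).

### 2.3 Definition of Operators

For $f:\mathcal Y\to\mathbb R$, $\mu\in\mathcal M_1(\mathcal Y)$ and $\lambda\ge0$ define
$$\Phi_\mu(f):=\min_{\rho:\,W_q(\rho,\mu)\le\varepsilon}\mathbb E_\rho[f],\qquad f^\lambda(y):=\min_{z\in\mathcal Y}\{f(z)+\lambda\|y-z\|^q\},$$
$$G_\mu(f,\lambda):=\mathbb E_\mu[f^\lambda]-\lambda\varepsilon^q .$$
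In the notation of [15], $f^\lambda=-(-f)^{\lambda c}$. Wasserstein duality ([2, Theorem 2.4], see also [4, 15]) states that
$$\Phi_\mu(f)=\max_{\lambda\ge0}G_\mu(f,\lambda).\tag{2}$$
We denote the set of maximizers by $\Lambda_\mu(f)$. The map $\Phi_\mu$ is monotone, and $\Phi_\mu(sf+b)=s\Phi_\mu(f)+b$ for $s\ge0$ and $b\in\mathbb R$.

For $Q:\mathcal X\times A\to\mathbb R$ and $i=(x,a)$ let
$$f^Q_i(y):=r(x,a,xy)+\alpha\max_{b\in A}Q(xy,b),$$
$$(HQ)(i):=\Phi_{\widehat{\mathbb P}(i)}(f_i^Q),\qquad (H^\circ Q)(i):=\Phi_{\mathbb P^{\rm true}(i)}(f_i^Q).$$
Both operators are monotone $\alpha$-contractions in the supremum norm. The fixed point $Q^*$ of $H$ is the optimal robust $Q$-value function of [15]. The fixed point $Q^\circ$ of $H^\circ$ is its counterpart for balls centered at the true kernel.

## 3 The Robust $Q$-learning Algorithm on True Data

The following is the algorithm of [15], changed only in the law of the observations.

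> **Algorithm 1.** Choose $Q_0$ and $X_0$. For $t=0,1,\dots$:
>
> 1. Choose an action $a_t$. Put $I_t:=(X_t,a_t)$ and $f:=f^{Q_t}_{I_t}$.
> 2. Choose $\lambda_t\in\Lambda_{\widehat{\mathbb P}(I_t)}(f)$.
> 3. Observe $Y_{t+1}\sim\mathbb P^{\rm true}(I_t)$ and put $X_{t+1}:=X_tY_{t+1}$.
> 4. With the target $U_t:=f^{\lambda_t}(Y_{t+1})-\lambda_t\varepsilon^q$, set for all $i$
> $$Q_{t+1}(i):=Q_t(i)+\gamma_t(i)\big(U_t-Q_t(i)\big).\tag{3}$$

The action $a_t$, the multiplier $\lambda_t$ and the learning rates $\gamma_t(i)\in[0,1]$ are measurable with respect to the history $\mathcal G_t$, and step 3 specifies the conditional law given $\mathcal G_t$. We require that $\gamma_t(i)=0$ for $i\ne I_t$ and that
$$\sum_t\gamma_t(i)=\infty,\qquad\sum_t\gamma_t(i)^2<\infty\qquad\text{almost surely for all } i.\tag{4}$$
A *run* is any choice of initial values, actions, multipliers and learning rates with these properties.

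The first result bounds the bias of a single step.

**Lemma 3.1.** *Let $W_q(\mu,\nu)\le\kappa\varepsilon$ and $\lambda\in\Lambda_\mu(f)$. Then $\lambda\varepsilon^q\le\operatorname{osc}f$ and*
$$|G_\nu(f,\lambda)-\Phi_\mu(f)|\le\theta\operatorname{osc}f .$$

This bias is proportional to the spread of the current iterate, so it can feed on itself. Our main result says exactly when it does.

**Theorem 3.2.**

*(i) Let $\alpha(1+\theta)<1$. For every model and every run, almost surely,*
$$\limsup_{t\to\infty}\|Q_t-Q^*\|_\infty\le C_*\operatorname{osc}r,\qquad C_*:=\frac{\theta}{(1-\alpha)(1-\alpha(1+\theta))},$$
*and $\limsup_t Q_t(i)\le Q^\circ(i)$ for all $i$.*

*(ii) Let $\alpha(1+\theta)<1$ and $C<C_*$. There is a model with $\operatorname{osc}r=1$ in which every run satisfies $\limsup_t\|Q_t-Q^*\|_\infty>C$ almost surely.*

*(iii) Let $\alpha(1+\theta)>1$. There is a model with a state $x$ such that every run satisfies $Q_t(x)\to-\infty$ almost surely.*

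*The models in (ii) and (iii) have $h=1$, four states on the real line, one action and an irreducible true chain.*

**Remark 3.3.** For $\kappa=1$ the threshold is $\alpha=1/2$, whatever $q$ and $\varepsilon$ are. In this case the proof of (i) does not use (1), so (i) holds for arbitrary true kernels. The value $\alpha=0.45$ used in the experiments of [15] lies just inside the stable range. For small $\kappa$ the threshold is approximately $1-q\kappa$.

If $\alpha(1+\theta)=1$, applying (ii) with smaller values of $\kappa$ shows that no uniform error bound exists. We do not decide whether an individual model can diverge at this one value of $\alpha$.

A particular model can behave much better than the worst case. On the other hand, no discount factor is small enough to guarantee convergence.

**Proposition 3.4.** *Let $\alpha\in(0,1)$ be arbitrary.*

*(i) Suppose that for every $i$ and every map $T:\mathcal Y\to\mathcal Y$, the number $\mathbb E_\mu\|Y-T(Y)\|^q-\varepsilon^q$ has the same sign for $\mu=\widehat{\mathbb P}(i)$ as for $\mu=\mathbb P^{\rm true}(i)$. Then every run converges almost surely to $Q^\circ$. Given $\widehat{\mathbb P}$, for all but finitely many $\varepsilon$ this hypothesis holds for every $\mathbb P^{\rm true}$ in a neighborhood of $\widehat{\mathbb P}$.*

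*(ii) There is a model with eight states in which the iterates are bounded but do not converge, when $Q_0=0$ and the $k$-th visit to a state has learning rate $1/(1+k)$.*

We next ask whether a different target in (3) could avoid the divergence. By (2), the target of Algorithm 1 is unbiased if the reference is correct, and on average it never overestimates the robust value around the true law. We consider all targets with these two properties.

**Definition 3.5.** An *$n$-sample rule* assigns to every $\mathcal Y$, $\mu\in\mathcal M_1(\mathcal Y)$, $f:\mathcal Y\to\mathbb R$ and $\mathbf y\in\mathcal Y^n$ a number $U_\mu(f;\mathbf y)$, which is Borel measurable in $f$ and bounded in modulus by $C_{\mathcal Y,\mu}(1+\|f\|_\infty)$. The rule is *sound* if, for all $\mu$ and $f$,

- (S1) $\mathbb E_{\mu^{\otimes n}}[U_\mu(f;\cdot)]=\Phi_\mu(f)$;
- (S2) $\mathbb E_{\nu^{\otimes n}}[U_\mu(f;\cdot)]\le\Phi_\nu(f)$ whenever $W_q(\mu,\nu)\le\kappa\varepsilon$.

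It is *equivariant* if $U_\mu(sf+b;\cdot)=sU_\mu(f;\cdot)+b$ for all $s>0$ and $b\in\mathbb R$.

A run of a rule draws $n$ conditionally independent samples $\mathbf Y_{t+1}$ from $\mathbb P^{\rm true}(I_t)$ and uses $U_t:=U_{\widehat{\mathbb P}(I_t)}(f^{Q_t}_{I_t};\mathbf Y_{t+1})$ in (3). The first sample determines the next state.

**Theorem 3.6.**

*(i) Parts (ii) and (iii) of Theorem 3.2 hold, with the same models, for every sound one-sample rule.*

*(ii) Let $\alpha\big(1+\frac{\kappa^q}{25n}\big)>1$. For every sound equivariant $n$-sample rule there is a model with $|\mathcal Y|=2$, one action, an irreducible true chain and a state $x$, such that every run satisfies $Q_t(x)\to-\infty$ almost surely.*

*(iii) Let $k:=\lceil n/2\rceil$ and $\alpha(1+\theta/k)<1$. There is a sound equivariant $n$-sample rule such that, for every model and every run, almost surely $\limsup_tQ_t\le Q^\circ$ and*
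$$\limsup_{t\to\infty}\|Q_t-Q^*\|_\infty\le\frac{\theta\operatorname{osc}r}{(1-\alpha)(1-\alpha(1+\theta/k))}.$$

*Consequently, the least $n$ for which some sound equivariant rule has almost surely bounded runs in all models satisfies*
$$\frac{\kappa^q}{25}\cdot\frac{\alpha}{1-\alpha}\ \le\ n\ \le\ 2\theta\cdot\frac{\alpha}{1-\alpha}+1 .$$

**Remark 3.7.** The rule in (iii) is explicit, see (11), but its variance may grow quickly with $n$, and we claim no rate for it. The lower bounds concern the recursion (3). They do not apply to methods that project the iterates, re-estimate the kernel or store additional variables.

An agent who can solve the reference problem in advance has a simple remedy of the last kind. She can store the multipliers, which breaks the feedback between $\lambda_t$ and $Q_t$.

**Proposition 3.8.** *Fix $\lambda^*(i)\in\Lambda_{\widehat{\mathbb P}(i)}(f_i^{Q^*})$ for all $i$, and replace step 2 of Algorithm 1 by $\lambda_t:=\lambda^*(I_t)$. For every $\alpha\in(0,1)$, every run converges almost surely to a function $Q^\dagger\le Q^\circ$ with $\|Q^\dagger-Q^*\|_\infty\le\theta(1-\alpha)^{-2}\operatorname{osc}r$.*

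## 4 Examples

All examples have one action and an irreducible true chain. Hence the usual visit-count learning rates satisfy (4).

**Example 4.1 (Four States).** Let $\varepsilon<d<(1+\kappa)\varepsilon$, $d':=d-\kappa\varepsilon$ and $\eta\in(0,1)$. Choose $L>d$ and $p>0$ with
$$3p+(\varepsilon/L)^q\le(1-\alpha)\eta.\tag{5}$$
Let $h=1$, $\mathcal Y=\{0,d',d,L\}$ and $r(x,x')=-\mathbb 1_{\{x'=0\}}$. The kernels differ only at the state $0$, where
$$\widehat{\mathbb P}(0)=\delta_d,\qquad\mathbb P^{\rm true}(0)=\delta_{d'}.$$
At every other state both equal $p(\delta_0+\delta_{d'}+\delta_d)+(1-3p)\delta_L$.

For instance, take $q=\kappa=1$, $\varepsilon=9$, $\mathcal Y=\{0,1,10,1000\}$, $p=0.003$, $\eta=0.05$ and $\alpha=0.6$. Suppose that $f$ takes a common value $F>f(0)$ at the three nonzero states. Then the multiplier at the state $0$ is $(F-f(0))/10$, and the target is
$$1.8\,f(0)-0.8\,F .$$
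The target extrapolates the values of $f$ instead of averaging them, and $0.6\cdot1.8>1$. The proof of Theorem 3.2(iii) shows that every run in this instance diverges.

**Example 4.2 (A Ring).** Let $K:=4/\alpha$ and let $\delta\in(0,\varepsilon)$ be small. Put $y_j:=-j\delta$ for $j=1,2,3$, with the cyclic convention $y_0:=y_3$, and
$$z:=\varepsilon-\delta/2,\qquad D_j:=|z-y_{j-1}|^q-z^q,\qquad z_j:=(\varepsilon^q+KD_j)^{1/q}.$$
The $z_j$ are distinct, and for small $\delta$ they lie in $(\varepsilon,z+\kappa\varepsilon]$. Let $h=1$. The true chain is the deterministic cycle
$$y_1\to z_1\to y_2\to z_2\to y_3\to z_3\to z\to0\to y_1,$$
started at $y_1$. The reference kernel is the same, except that $\widehat{\mathbb P}(y_j)=\delta_z$.

The rewards are $r(y_j,0)=1$ and $r(y_j,y_{j-1})=0$, while $r(y_j,x')=R:=1+\max_l z_l^q/D_l$ for all other $x'$. Transitions from the remaining five states have reward $0$. In this model each of the three values $Q_t(y_j)$ inhibits the next, and they never settle.

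**Example 4.3 (Coin Tosses with Memory).** Let $\mathcal Y=\{0,d\}$ with $d=2^{1/q}\varepsilon$, and let $h$ be large. Write $\mathbf 0:=(0,\dots,0)$ and put $r(x,x')=-\mathbb 1_{\{x'=\mathbf 0\}}$. Under the reference kernel the observations are independent tosses of a coin $\mu$. The true kernel uses the same coin, except after $h$ consecutive zeros, when it uses a coin $\nu$. For every rule in Theorem 3.6(ii), suitable coins produce divergence.

## A Auxiliary Results and Proofs

### A.1 Auxiliary Results

Fix a run. Write $f_{t,i}:=f_i^{Q_t}$ and $M_t:=1+\max_{s\le t}\|Q_s\|_\infty$. Let $m_t(i)$ be the mean, under $\mathbb P^{\rm true}(i)$, of the target computed from $f_{t,i}$. For Algorithm 1 and $i\ne I_t$ we compute it with the smallest maximizer. Then
$$Q_{t+1}(i)=(1-\gamma_t(i))Q_t(i)+\gamma_t(i)\big(m_t(i)+\xi_t(i)\big),$$
where $\xi_t(i):=(U_t-m_t(i))\mathbb 1_{\{i=I_t\}}$ satisfies $\mathbb E[\xi_t(i)\mid\mathcal G_t]=0$ and $|\xi_t(i)|\le CM_t$ for a constant $C$.

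For Algorithm 1 the last bound holds because $|U_t|\le3\|f_{t,I_t}\|_\infty$ by Lemma 3.1. Its target satisfies (S1) and (S2) for every choice of maximizer. Hence the arguments below for sound rules cover Algorithm 1 with any tie-breaking.

Define the averaged noise by $N_0(i):=0$ and $N_{t+1}(i):=(1-\gamma_t(i))N_t(i)+\gamma_t(i)\xi_t(i)$.

**Lemma A.1.** *Almost surely, for every $i$, we have $N_t(i)/M_t\to0$ and the following hold.*

*(a) If $(M_t)$ is bounded, then*
$$\liminf_t m_t(i)\le\liminf_t Q_t(i)\le\limsup_t Q_t(i)\le\limsup_t m_t(i).$$

*(b) If $M_t\to\infty$, then*
$$\min\Big\{0,\liminf_t\frac{m_t(i)}{M_t}\Big\}\le\liminf_t\frac{Q_t(i)}{M_t}\le\limsup_t\frac{Q_t(i)}{M_t}\le\max\Big\{0,\limsup_t\frac{m_t(i)}{M_t}\Big\}.$$

**Proof.** We omit $i$. The martingale $S_t:=\sum_{s<t}\gamma_s\xi_s/M_s$ has predictable variation at most $C^2\sum_s\gamma_s^2<\infty$, so it converges almost surely. With $\Pi_{s,t}:=\prod_{u=s}^{t-1}(1-\gamma_u)$ we have, for $t>t_0$,
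$$N_t=\Pi_{t_0,t}N_{t_0}+\sum_{s=t_0}^{t-1}\Pi_{s+1,t}M_s\,(S_{s+1}-S_s).$$
The coefficients $\Pi_{s+1,t}M_s$ are nondecreasing in $s$ and lie in $[0,M_t]$. Summation by parts bounds the modulus of the sum by $M_t\max_{t_0\le s\le t}|S_t-S_s|$. Also $\Pi_{t_0,t}\to0$ by (4). Letting $t\to\infty$ and then $t_0\to\infty$ gives $N_t/M_t\to0$.

The sequence $Z_t:=Q_t-N_t$ satisfies $Z_{t+1}=(1-\gamma_t)Z_t+\gamma_tm_t$. Thus $Z_t$ is a convex combination of $Z_{t_0},m_{t_0},\dots,m_{t-1}$, in which the weight of $Z_{t_0}$ tends to zero. This gives (a). It also gives (b), because $bM_s\le bM_t$ for $b\ge0$ and $s\le t$. $\square$

**Lemma A.2 (Stability).** *Let $\vartheta_1,\vartheta_2\ge0$ and $\alpha(1+\vartheta_1)<1$. Suppose that for all $t$ and $i$, with $f=f_{t,i}$,*
$$\min f-\vartheta_1\operatorname{osc}f\le m_t(i)\le(H^\circ Q_t)(i),\qquad|m_t(i)-(HQ_t)(i)|\le\vartheta_2\operatorname{osc}f.$$
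*Then almost surely $\limsup_tQ_t\le Q^\circ$ and*
$$\limsup_t\|Q_t-Q^*\|_\infty\le\frac{\vartheta_2\operatorname{osc}r}{(1-\alpha)(1-\alpha(1+\vartheta_1))}.$$

**Proof.** The hypotheses imply
$$(1+\vartheta_1)\min f-\vartheta_1\max f\le m_t(i)\le\max f.\tag{6}$$
Suppose that $M_t\to\infty$, and put
$$a:=\max_i\big(\limsup_tQ_t(i)/M_t\big)^+,\qquad b:=\max_i\big(-\liminf_tQ_t(i)/M_t\big)^+ .$$
Since $\|Q_t\|_\infty=M_t-1$ infinitely often, $\max\{a,b\}=1$. However, (6) and Lemma A.1(b) give $a\le\alpha a$ and $b\le\alpha(1+\vartheta_1)b+\alpha\vartheta_1a$, so that $a=b=0$. Hence $(M_t)$ is almost surely bounded.

Let $\overline Q$ and $\underline Q$ be the componentwise upper and lower limits of $Q_t$. Lemma A.1(a) and the monotonicity and continuity of $H^\circ$ give $\overline Q\le H^\circ\overline Q$. Iterating this inequality yields $\overline Q\le Q^\circ$.

Put $\overline f:=\max r+\alpha\max\overline Q$, $\underline f:=\min r+\alpha\min\underline Q$ and $S:=\overline f-\underline f$. By (6) and Lemma A.1(a), we have $\max\overline Q\le\overline f$ and $\min\underline Q\ge\underline f-\vartheta_1S$. Therefore
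$$S\le\operatorname{osc}r+\alpha(1+\vartheta_1)S .$$
Finally, $|m_t(i)-Q^*(i)|\le\alpha\|Q_t-Q^*\|_\infty+\vartheta_2\operatorname{osc}f_{t,i}$. So $E:=\limsup_t\|Q_t-Q^*\|_\infty$ satisfies $E\le\alpha E+\vartheta_2S$. The last two bounds give the claim. $\square$

The next lemma shows that a single extrapolating state destabilizes the iteration, provided that the states it leads to depend only weakly on it.

**Lemma A.3 (Instability).** *Consider a model with one action, $0\in\mathcal Y$, $\mathbf 0:=(0,\dots,0)$, $r(x,x')=-\mathbb 1_{\{x'=\mathbf 0\}}$, and $\mathbb P^{\rm true}(x)=\widehat{\mathbb P}(x)$ for $x\ne\mathbf 0$. Let $w:\mathcal X\to[0,1]$ satisfy $w(\mathbf 0)=1$ and, for all $x\ne\mathbf 0$,*
$$w(x)<1,\qquad\alpha\,\mathbb E_\rho[w(xY)]\le w(x)\ \text{ whenever }W_q(\rho,\widehat{\mathbb P}(x))\le\varepsilon.\tag{7}$$
*Consider a run of a sound rule such that, for some $\tau>0$ and all $t$, with $f=f_{t,\mathbf 0}$,*
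$$m_t(\mathbf 0)\le f(0)-\tau\Big(\min_{y\ne0}f(y)-f(0)\Big)^+.\tag{8}$$
*Put $\eta:=\max_{y\ne0}w(\mathbf 0y)$ and $\vartheta:=\tau(1-\eta)$. Then the following hold almost surely.*

*(a) If $\alpha(1+\tau)<1$, then $\displaystyle\limsup_t\|Q_t-Q^*\|_\infty\ge\frac{\vartheta}{(1-\alpha)(1-\alpha(1+\vartheta))}$.*

*(b) If $\alpha(1+\vartheta)>1$, then $Q_t(\mathbf 0)\to-\infty$.*

**Proof.** Put $c:=\alpha(1+\tau)-1$, so that $c-\alpha\tau\eta=\alpha(1+\vartheta)-1$. By (S1), we have $m_t(x)=\Phi_{\widehat{\mathbb P}(x)}(f_{t,x})$ for $x\ne\mathbf 0$.

*Step 1: a comparison principle.* Let $B\ge0$. Suppose that $\ell:\mathcal X\to\mathbb R$ satisfies $\ell(\mathbf 0)\ge-B$, and $\ell(x)\ge\alpha\Phi_{\widehat{\mathbb P}(x)}(\ell(x\,\cdot))$ for $x\neq\mathbf 0$. We claim that $\ell\ge-Bw$.

Otherwise $e:=\min(\ell+Bw)$ is negative and is attained at some $x\ne\mathbf 0$. From $\ell\ge e-Bw$ and (7) we get $\ell(x)\ge\alpha e-Bw(x)$. This says $e\ge\alpha e$, a contradiction.

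*Step 2: bounded paths.* Assume that $(M_t)$ is bounded. Put $F_t(x):=\alpha Q_t(x)-\mathbb 1_{\{x=\mathbf 0\}}$, so that $f_{t,x}(y)=F_t(xy)$. Let $u:=\limsup_tF_t(\mathbf 0)$ and $B:=-\liminf_tF_t(\mathbf 0)$.

By (8), $m_t(\mathbf 0)\le F_t(\mathbf 0)$. Hence $u\le\alpha u-1$, and so $B\ge-u>0$. By Lemma A.1(a), Step 1 applies to $\ell=\liminf_tF_t$. Inserting its conclusion into (8) gives
$$\alpha m_t(\mathbf 0)-1\le-1+(1+c)F_t(\mathbf 0)+\alpha\tau\eta B+o(1).\tag{9}$$

In case (a) we have $c<0$. Taking upper limits in (9) yields
$$1\le cu+\alpha\tau\eta B\le(1-\alpha(1+\vartheta))B .$$
Therefore
$$\liminf_tQ_t(\mathbf 0)=\frac{1-B}{\alpha}\le-\frac{1+\vartheta}{1-\alpha(1+\vartheta)} .$$
Since $Q^*\ge-1/(1-\alpha)$, this proves (a) on bounded paths. On unbounded paths (a) is trivial.

In case (b) we have $c>\alpha\tau\eta\ge0$. By (9), the sequence $V_t:=F_t(\mathbf 0)-\alpha N_t(\mathbf 0)$ satisfies
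$$V_{t+1}-V_t=\gamma_t(\mathbf 0)\big(\alpha m_t(\mathbf 0)-1-V_t\big)\le\gamma_t(\mathbf 0)\big(-1+c(V_t+B)+o(1)\big).$$
As $\liminf_tV_t=-B$, there are arbitrarily late times at which $c(V_t+B)\le1/3$. From a sufficiently late such time on, $V_t$ decreases by at least $\gamma_t(\mathbf 0)/3$ in every step. By (4) this contradicts boundedness. So in case (b) we have $M_t\to\infty$ almost surely.

*Step 3: unbounded paths in case (b).* By (S2), $m_t(x)\le\max f_{t,x}$. As in Lemma A.2, it follows that $\limsup_tQ_t(x)/M_t\le0$ for all $x$. By Lemma A.1(b), Step 1 applies with $B=1$ to $\ell(x)=\min\{0,\liminf_tQ_t(x)/M_t\}$. Hence
$$\liminf_tQ_t(x)/M_t\ge-w(x)\qquad\text{for all }x.\tag{10}$$
Since $w<1$ away from $\mathbf 0$, we have $Q_s(\mathbf 0)=1-M_s$ at every sufficiently late time $s$ with $M_s>M_{s-1}$.

Let $Z_t:=Q_t(\mathbf 0)-N_t(\mathbf 0)$. By (8) and (10),
$$Z_{t+1}-Z_t\le\gamma_t(\mathbf 0)\big(cZ_t+\alpha\tau\eta M_t+o(M_t)\big).$$
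Choose $\delta\in(0,1)$ with $c(1-\delta)>\alpha\tau\eta$, and consider the inequality $Z_t\le-(1-\delta)M_t$. It holds at every late time at which $M$ increases. If it holds at a late time $t$, then $Z_{t+1}\le Z_t$, so it also holds at time $t+1$ when $M_{t+1}=M_t$. By induction it holds for all large $t$. Since $N_t/M_t\to0$, we conclude that $Q_t(\mathbf 0)\to-\infty$. $\square$

**Lemma A.4.** *Let $a:=1/(11n)$. Let $p$ be a real polynomial of degree at most $n$ with $p(0)=a$ and $p(v)\le(a+v)^+$ on $[-1,1]$. Then $p(v)<-a$ for some $v\in[-1,1]$.*

**Proof.** Suppose that $p\ge-a$ on $[-1,1]$. Since $p$ touches $a+v$ from below at $0$, the polynomial $s(v):=(p(v)-a)/v$ has $s(0)=1$. From $-2a\le p(v)-a\le\max\{v,-a\}$ we obtain
$$|s(v)|\le1\ \text{ for }2a\le|v|\le1,\qquad s(-4a)\le\tfrac12 .$$
Let $S:=\max_{[-1,1]}|s|$. Bernstein's inequality [6, Chapter 4] states that $|s'(v)|\le(n-1)S/\sqrt{1-v^2}$ for $|v|<1$. The right-hand side is at most $nS$ for $|v|\le4a<1/n$. Hence $S\le1+2anS$, that is, $S\le11/9$. But then
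$$\tfrac12\le s(0)-s(-4a)\le4anS\le\tfrac49,$$
a contradiction. $\square$

### A.2 Proofs

**Proof of Lemma 3.1.** We may assume that $\min f=0$, so that $0\le f^\lambda\le f\le\operatorname{osc}f$. If $\lambda=0$, then $f^\lambda=0$ and both claims are immediate. Otherwise consider
$$g(y):=\big(f^\lambda(y)/\lambda\big)^{1/q}=\min_{z}\big(f(z)/\lambda+\|y-z\|^q\big)^{1/q}.$$
This is a minimum of $1$-Lipschitz functions, so it is $1$-Lipschitz. Let $a:=\|g\|_{L^q(\mu)}$ and $b:=\|g\|_{L^q(\nu)}$. Minkowski's inequality under an optimal coupling gives $|a-b|\le\kappa\varepsilon$.

Since $\lambda(a^q-\varepsilon^q)=\Phi_\mu(f)\ge0$, we have $a\ge\varepsilon$. It follows that $\lambda\varepsilon^q\le\lambda a^q\le\operatorname{osc}f$ and that $\min\{a,b\}\ge(1-\kappa)\max\{a,b\}$. Therefore
$$|G_\nu(f,\lambda)-\Phi_\mu(f)|=\lambda|a^q-b^q|\le\theta\lambda\max\{a,b\}^q\le\theta\operatorname{osc}f.\qquad\square$$

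**Proof of Theorem 3.2.** (i) We have $m_t(i)=G_{\mathbb P^{\rm true}(i)}(f_{t,i},\lambda)$ for some $\lambda\in\Lambda_{\widehat{\mathbb P}(i)}(f_{t,i})$. By (2), Lemma 3.1 and the bound $\Phi_\mu(f)\ge\min f$, Lemma A.2 applies with $\vartheta_1=\vartheta_2=\theta$.

(ii) and (iii). We verify the hypotheses of Lemma A.3 in Example 4.1, for an arbitrary sound one-sample rule.

Let $w(0)=1$ and $w=\eta$ elsewhere. For $x\ne0$, a measure $\rho$ within distance $\varepsilon$ of $\widehat{\mathbb P}(x)$ puts mass at most $3p+(\varepsilon/L)^q$ on $0$. By (5), $\alpha\mathbb E_\rho[w]\le\alpha(2-\alpha)\eta\le\eta$. This is (7).

To verify (8), let $\mu:=\delta_d$ and note that $0<d'<\varepsilon<d$. By (S2),
$$U_\mu(f;d')\le\Phi_{\delta_{d'}}(f)\le f(0).$$
This proves (8) when $\Delta:=\min_{y\ne0}f(y)-f(0)\le0$. Now let $\Delta>0$.

Choose $s\in(0,1)$ with $(1-s)d^q+s(d')^q=\varepsilon^q$. The measure $(1-s)\delta_d+s\delta_{d'}$ is within distance $\kappa\varepsilon$ of $\mu$ and at distance $\varepsilon$ from $\delta_0$. Hence (S1) and (S2) give
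$$(1-s)\Phi_\mu(f)+sU_\mu(f;d')\le f(0).$$
A measure within distance $\varepsilon$ of $\mu$ puts mass at most $(\varepsilon/d)^q$ on $0$, so $\Phi_\mu(f)\ge f(0)+(1-\varepsilon^q/d^q)\Delta$. Since $\frac{1-s}{s}=\frac{\varepsilon^q-(d')^q}{d^q-\varepsilon^q}$, we obtain
$$U_\mu(f;d')\le f(0)-\tau\Delta,\qquad\tau:=\frac{\varepsilon^q-(d-\kappa\varepsilon)^q}{d^q}.$$
This is (8).

We have $0<\tau<\theta$, and $\tau(1-\eta)\to\theta$ as $d\downarrow\varepsilon$ and $\eta\downarrow0$. Parts (a) and (b) of Lemma A.3 now give (ii) and (iii). In the numerical instance of Example 4.1, $\tau=0.8$ and $\alpha(1+\tau(1-\eta))=1.056>1$. $\square$

**Proof of Proposition 3.4.** (i) The function $\lambda\mapsto f^\lambda(y)$ is a minimum of finitely many affine functions. Its one-sided derivatives therefore have the form $\|y-T^\pm(y)\|^q$, with maps $T^\pm$ that depend only on $f$ and $\lambda$. The one-sided derivatives of the concave function $G_\mu(f,\cdot)$ are then $\mathbb E_\mu\|Y-T^\pm(Y)\|^q-\varepsilon^q$, and their signs determine $\Lambda_\mu(f)$.

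The hypothesis thus gives $\Lambda_{\widehat{\mathbb P}(i)}(f)=\Lambda_{\mathbb P^{\rm true}(i)}(f)$ for all $f$. Hence the run is also a run for the model whose reference kernel is $\mathbb P^{\rm true}$. Lemma A.2, applied to that model with $\vartheta_1=\vartheta_2=0$, gives $Q_t\to Q^\circ$.

The last assertion follows by continuity whenever $\varepsilon^q$ is none of the finitely many numbers $\mathbb E_{\widehat{\mathbb P}(i)}\|Y-T(Y)\|^q$.

(ii) Consider Example 4.2. We first show by induction that $0\le Q_t\le1+K$, that $Q_t(0)=0$, and that the target at $y_j$ is
$$\psi(Q_t(y_{j-1})),\qquad\text{where }\psi(v):=1+K(1-\alpha v)^+ .$$
At a state $x\notin\{y_1,y_2,y_3\}$ both kernels are the same Dirac measure. The target there is $\Phi_{\widehat{\mathbb P}(x)}(\alpha Q_t)\in[0,1+K]$. At $x=0$ it vanishes, because $|y_1|\le\varepsilon$ and $Q_t(0)=0$.

At $y_j$ put $\phi:=\alpha Q_t(y_{j-1})\ge0$. Then
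$$G_{\delta_z}(f,\lambda)\le\min\{1,\phi+\lambda D_j\}+\lambda(z^q-\varepsilon^q).$$
Since $z^q<\varepsilon^q<z^q+D_j$, the right-hand side has the unique maximizer $\lambda=(1-\phi)^+/D_j$. At this $\lambda$ equality holds by the choice of $R$, so it is the multiplier of the algorithm. By convexity, $|z_j-y_{j-1}|^q-z_j^q\ge D_j$. Together with the choice of $R$, this gives $f^\lambda(z_j)=1+\lambda z_j^q$. The target is therefore $1+\lambda KD_j=\psi(Q_t(y_{j-1}))$, which completes the induction.

The function $\psi$ has the fixed point $v^*=(1+K)/5<1/\alpha$. The number $\psi(v)-v^*$ has the opposite sign to $v-v^*$, and it equals $-4(v-v^*)$ near $v^*$. Put $e_j:=Q_t(y_j)-v^*$. After the first update $Q_1(y_1)=(1+K)/2$, so the vector $e$ has a positive and a negative entry.

This property persists. Indeed, consider an update of $e_j$, whose learning rate is less than one. If $e_{j-1}=0$, no sign changes. If $e_{j-1}>0$, this entry stays positive and every negative entry stays negative. The case $e_{j-1}<0$ is symmetric.

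Suppose now that $Q_t$ converges. By (4) the limits $v_j$ of $Q_t(y_j)$ satisfy $v_j=\psi(v_{j-1})$. Nonzero signs cannot alternate around a cycle of length three, so $e\to0$. Let $e^{(k)}$ be the vector before the $k$-th pass through the cycle, and let $g_k:=1/(1+k)$. For large $k$,
$$e_j^{(k+1)}=e_j^{(k)}-g_k\big(e_j^{(k)}+4e_{j-1}^{(k)}\big)+O\big(g_k^2\|e^{(k)}\|_\infty\big).$$
Let $\omega$ be a primitive third root of unity and put $\zeta_k:=\sum_j\omega^je_j^{(k)}$. Because $e^{(k)}$ has entries of both signs,
$$|\zeta_k|^2=\tfrac12\sum_j\big(e_j^{(k)}-e_{j-1}^{(k)}\big)^2\ge\tfrac12\|e^{(k)}\|_\infty^2>0 .$$
Thus $\zeta_{k+1}=\big(1-g_k(1+4\omega)\big)\zeta_k+O(g_k^2|\zeta_k|)$. Since $\operatorname{Re}(1+4\omega)=-1$, the positive sequence $|\zeta_k|$ is eventually increasing. This contradicts $e\to0$. $\square$

**Proof of Theorem 3.6.** Part (i) was shown in the proof of Theorem 3.2.

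(ii) Consider Example 4.3. Let $\nu_u$ be the coin with mass $\frac12+u$ on $d$. Then
$$W_q(\nu_u,\nu_{u'})^q=2\varepsilon^q|u-u'|,\qquad\Phi_{\nu_u}(\mathbb 1_{\{d\}})=u^+ .$$
Put $a:=1/(11n)$, $\sigma:=11\kappa^q/25$ and $\mu:=\nu_{\sigma a}$. For $|v|\le1$ the coin $\nu_{\sigma(a+v)}$ has full support and is within distance $\kappa\varepsilon$ of $\mu$. The function
$$p(v):=\sigma^{-1}\,\mathbb E_{\nu_{\sigma(a+v)}^{\otimes n}}\big[U_\mu(\mathbb 1_{\{d\}};\cdot)\big]$$
is a polynomial of degree at most $n$. By (S1) and (S2) it satisfies the hypotheses of Lemma A.4. Hence one of these coins, which we take as $\nu$, satisfies
$$\mathbb E_{\nu^{\otimes n}}[U_\mu(\mathbb 1_{\{d\}};\cdot)]<-\tau,\qquad\tau:=\sigma a=\frac{\kappa^q}{25n}.$$
If $f(d)>f(0)$, equivariance now gives (8). If $f(d)\le f(0)$, then (8) follows from (S2).

Let $j(x)$ be the position of the last entry $d$ in $x$, with $j(\mathbf 0)=0$, and put $w(x):=\alpha^{j(x)}$. Since $j(xy)\ge j(x)-1$, condition (7) holds, and $\eta=\alpha^h$. For large $h$ we have $\alpha(1+\tau(1-\alpha^h))>1$, so Lemma A.3(b) applies.

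(iii) We use the Fejér polynomial
$$s_k(v):=\frac{\sin^2(k\arcsin v)}{k^2v^2}=\sum_{j=0}^{2k-2}c_jv^j .$$
It has $s_k(0)=1$. From $|\sin k\varphi|\le\min\{1,k|\sin\varphi|\}$ we get $0\le s_k(v)\le1$ and $|v|s_k(v)\le1/k$ on $[-1,1]$.

If $f$ is constant, let $U_\mu(f;\cdot)$ be its value. Otherwise put
$$\lambda:=\min\Lambda_\mu(f),\qquad D:=\theta\operatorname{osc}f,\qquad b:=\max\{\min f,\ \Phi_\mu(f)-D\},$$
$$u(y):=f^\lambda(y)-\lambda\varepsilon^q,\qquad v(y):=\big(u(y)-\Phi_\mu(f)\big)/D,$$
and define
$$U_\mu(f;\mathbf y):=b+\big(u(y_1)-b\big)\sum_{j=0}^{2k-2}c_j\prod_{l=2}^{j+1}v(y_l).\tag{11}$$
This rule uses $2k-1\le n$ samples and is equivariant. It satisfies the growth bound because $|v|\le1/\theta$.

Let $W_q(\mu,\nu)\le\kappa\varepsilon$. Put $G:=G_\nu(f,\lambda)$ and $\bar v:=(G-\Phi_\mu(f))/D$. Lemma 3.1 gives $|\bar v|\le1$. By independence,
$$m:=\mathbb E_{\nu^{\otimes n}}[U_\mu(f;\cdot)]=b+(G-b)\,s_k(\bar v).$$
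For $\nu=\mu$ we have $\bar v=0$ and $m=\Phi_\mu(f)$, which is (S1).

In general, $m$ is a convex combination of $b$ and $G$. Both are at most $\Phi_\nu(f)$, because $\Phi_\mu(f)-D\le G\le\Phi_\nu(f)$ and $\min f\le\Phi_\nu(f)$. This gives (S2). Both are within $D$ of $\Phi_\mu(f)$, so $|m-\Phi_\mu(f)|\le\theta\operatorname{osc}f$.

Finally, $b\le\Phi_\mu(f)$ implies $G-b\ge D\bar v$, and so
$$m\ge b+D\,\bar v\,s_k(\bar v)\ge\min f-\frac\theta k\operatorname{osc}f .$$
Thus Lemma A.2 applies with $\vartheta_1=\theta/k$ and $\vartheta_2=\theta$.

The lower bound on the least $n$ is a rearrangement of the condition in (ii). The upper bound follows from (iii) with $k=\lfloor\theta\alpha/(1-\alpha)\rfloor+1$ and $n=2k-1$. $\square$

**Proof of Proposition 3.8.** Now $m_t=H^\dagger Q_t$, where
$$(H^\dagger Q)(i):=G_{\mathbb P^{\rm true}(i)}\big(f_i^Q,\lambda^*(i)\big).$$
The operator $H^\dagger$ is a monotone $\alpha$-contraction. Let $Q^\dagger$ be its fixed point.

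If $M_t\to\infty$, Lemma A.1(b) would give $\limsup_t\|Q_t\|_\infty/M_t\le\alpha$, whereas this upper limit equals one. So the run is almost surely bounded. Lemma A.1(a) then gives $\limsup_t\|Q_t-Q^\dagger\|_\infty\le\alpha\limsup_t\|Q_t-Q^\dagger\|_\infty$, and hence $Q_t\to Q^\dagger$.

By (2) we have $H^\dagger\le H^\circ$, so $Q^\dagger\le Q^\circ$. Finally, $\operatorname{osc}f_i^{Q^*}\le\operatorname{osc}r/(1-\alpha)$, and Lemma 3.1 yields
$$(1-\alpha)\|Q^\dagger-Q^*\|_\infty\le\|H^\dagger Q^*-Q^*\|_\infty\le\frac{\theta\operatorname{osc}r}{1-\alpha}.\qquad\square$$
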